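\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\nind}{\mathrel{\not\!\perp\!\!\!\perp}}

\begin{document}

\begin{flushleft}
{\Large\bf A Short Proof of the Identifiability of Subgroup Causal Effects with Nonignorable Missing Covariates}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Summary}.\quad
Randomization does not by itself identify a subgroup causal effect when the covariate defining the subgroups is missing not at random. Ding and Geng established identifiability under four missing data mechanisms. Their hardest case, the logistic mechanism, requires reducing four nonlinear equations to a quadratic and studying its roots. We give a shorter proof for all four mechanisms. It compares two candidate models and solves for the distribution of the missing variable in terms of their discrepancy. This problem is linear even for the logistic mechanism, where the conclusion then follows from a one-line identity for $2\times2$ tables. The proof allows empty cells and the endpoints of the odds ratio condition, and it isolates a degenerate case that must be excluded from that condition.
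\end{quotation}

\section{Introduction}

Subgroup analyses of experiments often rest on a covariate that is recorded for only some subjects. If nothing is assumed about why it is missing, the subgroup effects can in general only be bounded [1, 2]. Ding and Geng [3] showed that four interpretable missing data mechanisms lead to point identification. Their main result consists of one theorem for each mechanism, together with a corollary.

Two of the mechanisms exclude either the outcome or the treatment from the model for missingness. Such exclusions lead to linear equations and rank conditions [4, 5], and these cases have since been extended to continuous confounders [6, 7] and to several incomplete variables [8]. The logistic mechanism excludes no variable. Its proof in [3] eliminates three parameters from four nonlinear equations and computes the coefficients of the remaining quadratic. It then applies a criterion for a unique positive root and converts that criterion to odds ratios by a further calculation, which is not displayed. Elimination to quadratic equations is also the method in recent work on missing mediators [9], and we know of no shorter proof.

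In this paper, we never solve for the missing data mechanism. We start from two models with the same observed distribution, which is a standard device. Yang, Wang and Ding [6] subtract two candidate odds of missingness, and our rank argument is the finite version of theirs. Ratios of candidate models are used in [7, 10], and general identification criteria based on the conditional mean of the odds are given in [11, 12]. Those criteria leave uniqueness to be verified in each model. Our contribution is a direct verification. If two logistic models differ, then each conditional probability of the missing covariate is proportional to a rank-one table minus a positive constant. The sign of the determinant of such a table does not depend on the constant, and this contradicts the odds ratio condition. A simpler instance of the same idea handles the randomized case of the third mechanism, and a single row scaling replaces the separate calculations for the testable conditions. No result from the cited papers is used in the proofs.

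Sections \ref{sec:notation} and \ref{sec:mech} set out the model. Section \ref{sec:id} states the results, and Section \ref{sec:disc} compares the two approaches. Complete proofs follow the references.

\section{Notation and Assumptions}\label{sec:notation}

We keep the setting of [3]. The treatment $T$ is binary, the covariate $X$ takes the values $0,\ldots,J-1$, and the outcome $Y$ takes the values $0,\ldots,K-1$. The indicator $M$ equals $1$ when $X$ is missing and $0$ otherwise. The potential values of $Y$ and $M$ under treatment $t$ are $Y(t)$ and $M(t)$. So that the conditional quantities below make sense, every value of $(T,X)$ and every value of $Y$ has positive probability. Individual cells $(t,x,y)$ may be empty.

\begin{assumption}\label{a:sutva}
(SUTVA) The potential values are well defined, with $Y=Y(T)$ and $M=M(T)$.
\end{assumption}

\begin{assumption}\label{a:ign}
(Latent ignorability) $T\ind\{Y(1),Y(0),M(1),M(0)\}\mid X$.
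\end{assumption}

\begin{assumption}\label{a:rand}
(Complete randomization) $T\ind\{Y(1),Y(0),M(1),M(0),X\}$.
\end{assumption}

\begin{assumption}\label{a:pos}
(Positivity) $P(M=0\mid T=t,X=x,Y=y)>0$ in every nonempty cell.
\end{assumption}

Assumptions \ref{a:sutva}, \ref{a:ign} and \ref{a:pos} are in force throughout. Assumption \ref{a:rand}, which implies Assumption \ref{a:ign}, is imposed only where it is named. The subgroup and total causal effects are
\[
CE_x=\mathcal D\big[E\{Y(1)\mid X=x\},E\{Y(0)\mid X=x\}\big],\qquad
CE_+=\mathcal D\big[E\{Y(1)\},E\{Y(0)\}\big].
\]
The only property of the contrast that we need is that $\mathcal D[p_1,p_0]$ has the sign of $p_1-p_0$. A sign always means one of the three values $-$, $0$ and $+$. For binary $Y$, one such contrast is the logarithm of the causal odds ratio $COR_x$. By Assumptions \ref{a:sutva} and \ref{a:ign},
\[
E\{Y(t)\mid X=x\}=E(Y\mid T=t,X=x),
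\]
so the joint distribution of $(T,X,Y,M)$ determines all these effects.

Write $p_{txym}=P(T=t,X=x,Y=y,M=m)$, and replace an index by $+$ to sum over it. The observed distribution consists of the numbers $p_{txy0}$ and $p_{t+y1}$. A quantity is \emph{identifiable} if its value under $P$ equals its value under every $P^*$ that has the same observed distribution and satisfies the same assumptions and mechanism.

The odds ratio of a nonnegative $2\times2$ table $A$ is $A_{00}A_{11}/(A_{01}A_{10})\in[0,\infty]$. A statement about an odds ratio presupposes that it is not $0/0$. Multiplying rows and columns by positive numbers changes neither the odds ratio [13] nor the sign of $\det A$.

\section{Missing Data Mechanisms}\label{sec:mech}

The four mechanisms are restrictions on the odds of missingness,
\[
w_{txy}=\frac{P(M=1\mid T=t,X=x,Y=y)}{P(M=0\mid T=t,X=x,Y=y)},
\]
which are finite by Assumption \ref{a:pos}:
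\begin{itemize}
\item[$M_1$.] $M\ind X\mid(T,Y)$, that is, $w_{txy}$ does not depend on $x$;
\item[$M_2$.] $M\ind Y\mid(T,X)$, that is, $w_{txy}$ does not depend on $y$;
\item[$M_3$.] $M\ind T\mid(X,Y)$, that is, $w_{txy}$ does not depend on $t$;
\item[$M_4$.] $w_{txy}=\exp(\beta_0+\beta_Tt+\beta_Xx+\beta_Yy)$.
\end{itemize}
In empty cells we give $w$ any finite nonnegative values that respect the mechanism.

\section{Identifiability of Causal Effects}\label{sec:id}

Theorems \ref{t1} to \ref{t4} and Corollary \ref{c1} are the results of Ding and Geng, with their numbering. Let $\bm\Theta_t$ be the $J\times K$ matrix $(p_{txy0})_{x,y}$.

\begin{theorem}\label{t1}
Mechanism 1 identifies the joint distribution of $(T,X,Y,M)$.
\end{theorem}

\begin{theorem}\label{t2}
Suppose that mechanism 2 holds.

\noindent(1) Every $CE_x$ is identifiable.

\noindent(2) If both $\bm\Theta_0$ and $\bm\Theta_1$ have rank $J$, then the joint distribution is identifiable.

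\noindent(3) If $J=2$, then for each $t$ the following are equivalent: $\bm\Theta_t$ has rank $2$; $X\nind Y\mid(T=t)$; $X\nind Y\mid(T=t,M=0)$.
\end{theorem}

\begin{theorem}\label{t3}
Suppose that mechanism 3 holds.

\noindent(1) If $K=2$, then $\log(COR_x)$ and the sign of every $CE_x$ are identifiable. The value of a contrast that is not a function of the odds ratio is in general not identifiable.

\noindent(2) If $K=2$ and Assumption \ref{a:rand} holds, then $CE_+$ and every $CE_x$ are identifiable.

\noindent(3) If $J=2$ and $X\nind T\mid(Y=y)$ for every $y$, then the joint distribution is identifiable. For each $y$, this dependence holds exactly when $X\nind T\mid(Y=y,M=0)$.
\end{theorem}

\begin{corollary}\label{c1}
Suppose that $M\ind(T,Y)\mid X$. Then every $CE_x$ is identifiable, and so is the joint distribution if the $J\times2K$ matrix $(\bm\Theta_1\ \ \bm\Theta_0)$ has rank $J$. For $J=2$, this rank condition, $X\nind(T,Y)$, and $X\nind(T,Y)\mid(M=0)$ are equivalent.
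\end{corollary}

The two blocks are printed one above the other in [3]. They must be joined along their common index $x$, as the binary case of the corollary shows.

For binary $X$ and $Y$, let $\rho$ be the odds ratio of $Y$ and $T$ given $M=1$, and let $\rho_x$ be their odds ratio given $(X=x,M=0)$. All three are functions of the observed distribution.

\begin{theorem}\label{t4}
Suppose that mechanism 4 holds and $J=K=2$. If $\rho_0\ne\rho_1$ and $\rho$ lies between them, endpoints included, then the joint distribution is identifiable.
\end{theorem}

The condition in [3] is only that $\rho$ is ``between'' $\rho_0$ and $\rho_1$. Theorem \ref{t4} contains the strict reading of this condition. It also contains the weak reading except for $\rho_0=\rho=\rho_1$, where the conclusion is false. For example, let every $p_{txy0}$ equal $1/16$. The logistic odds $w_{txy}=1$ and $w^*_{txy}=3^x/2$ both give $p_{t+y1}=1/8$ and $\rho_0=\rho=\rho_1=1$. Yet $P(X=1)=1/2$ and $P^*(X=1)=5/8$.

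Infinite odds ratios are allowed because they occur in practice: in the trial analyzed in [2, 3], the sample values are $\rho_1=0.32$, $\rho=0.68$ and $\rho_0=\infty$.

The proof of Theorem \ref{t4} can be reversed, which gives an exact criterion. Let $\pi_x$ be the $2\times2$ table whose $(t,y)$ entry is $P(X=x\mid T=t,Y=y,M=1)$.

\begin{corollary}\label{c2}
Suppose that mechanism 4 holds, $J=K=2$, and no cell is empty. The joint distribution fails to be identifiable if and only if $\det\pi_0=\lambda\det\pi_1$ for some positive $\lambda\ne1$. In particular, it fails whenever $\rho_0=\rho=\rho_1$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For the rank conditions, the saving comes from giving one known argument once instead of treating three cases. For the logistic mechanism, it comes from a change of unknown. The equations linking the model to the data are nonlinear in the coefficients $\beta$, but they are linear in the tables $\pi_x$. Working with these tables removes the elimination, the three coefficients, the count of positive roots and the back-substitution. The odds ratio condition can also be read off directly, because $\pi_x$ has odds ratio $\rho_x/\rho$. In hindsight, our relation $\det\pi_0=\lambda\det\pi_1$ expresses the product of the roots of the quadratic in [3], but the proof does not need that equation. The quadratic remains useful for computing estimates.

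We have treated only point identification. The bounds that [3] gives for an unrestricted mechanism, and its methods of estimation, are separate from the results proved here.

\section*{References}

\begin{itemize}
\item[1.] Horowitz JL and Manski CF. Nonparametric analysis of randomized experiments with missing covariate and outcome data. {\it Journal of the American Statistical Association} 2000; {\bf 95}:77--84.

\item[2.] Scharfstein D, Onicescu G, Goodman S, and Whitaker R. Analysis of subgroup effects in randomized trials when subgroup membership is missing: application to the second multicenter automatic defibrillator intervention trial. {\it Journal of the Royal Statistical Society: Series C} 2011; {\bf 60}:607--617.

\item[3.] Ding P and Geng Z. Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. {\it Statistics in Medicine} 2014; {\bf 33}:1121--1133. arXiv:1401.1264.

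\item[4.] Ma WQ, Geng Z, and Hu YH. Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. {\it Journal of Multivariate Analysis} 2003; {\bf 87}:24--45.

\item[5.] D'Haultf\oe uille X. A new instrumental method for dealing with endogenous selection. {\it Journal of Econometrics} 2010; {\bf 154}:1--15.

\item[6.] Yang S, Wang L, and Ding P. Causal inference with confounders missing not at random. {\it Biometrika} 2019; {\bf 106}:875--888.

\item[7.] Sun J and Fu B. Identification and estimation of causal effects with confounders missing not at random. arXiv:2303.05878, 2023.

\item[8.] Zuo S, et al. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.

\item[9.] Jin Y, Luo S, Wang X, and Geng Z. Mediation analysis with multiple mediators subject to missing not at random. arXiv:2607.27669, 2026.

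\item[10.] Miao W and Tchetgen Tchetgen EJ. Identification and inference with nonignorable missing covariate data. {\it Statistica Sinica} 2018; {\bf 28}:2049--2067.

\item[11.] Morikawa K and Kim JK. Semiparametric optimal estimation with nonignorable nonresponse data. {\it The Annals of Statistics} 2021; {\bf 49}:2991--3014.

\item[12.] Liu Y, Li P, and Qin J. Full-semiparametric-likelihood-based inference for non-ignorable missing data. arXiv:1908.01260, 2019.

\item[13.] Cornfield J. A method of estimating comparative rates from clinical data: applications to cancer of the lung, breast, and cervix. {\it Journal of the National Cancer Institute} 1951; {\bf 11}:1269--1275.
\end{itemize}

\clearpage
\begin{flushleft}
{\Large\bf Supporting Materials}
\end{flushleft}

\section{Proofs of the Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $P$ and $P^*$ satisfy the same assumptions and mechanism and have the same observed distribution. Then $p_{txy1}=w_{txy}p_{txy0}$ and $p^*_{txy1}=w^*_{txy}p_{txy0}$. Hence the two joint distributions agree if $w^*=w$ in the nonempty cells. Since $p^*_{t+y1}=p_{t+y1}$, we have
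\begin{equation}\label{e:basic}
\sum_x (w^*_{txy}-w_{txy})\,p_{txy0}=0\qquad\text{for all }t,y.
\end{equation}

\medskip
\noindent{\it Proof of Theorem \ref{t1}.}
The difference $w^*-w$ factors out of the sum in (\ref{e:basic}), so it vanishes in every nonempty cell. \hfill$\Box$

\medskip
\noindent{\it Proof of Theorem \ref{t2}, Theorem \ref{t3}(3) and Corollary \ref{c1}.}
In Theorem \ref{t2} and Corollary \ref{c1}, $E(Y\mid T,X)=E(Y\mid T,X,M=0)$, which identifies $CE_x$.

For the other claims, write the mechanism as $M\ind Z\mid(S,X)$. In the three results we take, respectively, $(S,Z)=(T,Y)$, $(S,Z)=(Y,T)$, and $S$ constant with $Z=(T,Y)$. Fix $s$, and let $\Gamma$ be the matrix with $(x,z)$ entry $P(S=s,X=x,Z=z,M=0)$. For this $s$, the odds depend only on $x$. Thus (\ref{e:basic}) is a linear relation among the $J$ rows of $\Gamma$, and rank $J$ forces $w^*=w$.

Up to a constant, $\Gamma$ is the distribution of $(X,Z)$ given $(S=s,M=0)$. Multiplying its rows by the positive numbers $1+w$ gives, up to a constant, the distribution given $S=s$. Both distributions therefore have the rank of $\Gamma$. A two-way distribution has rank one exactly when its variables are independent. For $J=2$ the only other possible rank is two, which gives all the stated equivalences. \hfill$\Box$

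\medskip
\noindent{\it Proof of the identifiability claims in Theorem \ref{t3}(1) and (2).}
Fix $x$, and put $Q_{ty}=P(Y=y\mid T=t,X=x)$. Writing $w_{xy}$ for the odds, we have
\begin{equation}\label{e:Q}
Q_{ty}=\frac{1+w_{xy}}{P(T=t,X=x)}\;p_{txy0}.
\end{equation}

(1) By (\ref{e:Q}), $Q$ is an observed table with its rows and columns rescaled. This identifies its odds ratio, which is $COR_x$. It also identifies the sign of $\det Q=Q_{11}-Q_{01}$, which is the sign of $CE_x$.

(2) Under randomization, $E\{Y(t)\}=E(Y\mid T=t)$ identifies $CE_+$. Also $P(T=t,X=x)=P(T=t)P(X=x)$, and the first factor is observed. So (\ref{e:Q}) gives $Q^*_{ty}=k_yQ_{ty}$ for some constants $k_0$ and $k_1$. Summing over $y$,
\[
1=k_0+(k_1-k_0)Q_{t1}\qquad(t=0,1).
\]
If $k_0=k_1$, both equal $1$ and $Q^*=Q$. Otherwise $Q_{01}=Q_{11}$, hence $Q^*_{01}=Q^*_{11}$, and $CE_x=0$ in both models. \hfill$\Box$

\medskip
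\noindent{\it Proof of Theorem \ref{t4}.}
Every $p_{t+y1}$ is positive. Otherwise, since $w>0$, we would have $p_{t0y0}=p_{t1y0}=0$, and so $\rho_0=\rho_1\in\{0,\infty\}$. The entries of $\pi_x$ are $w_{txy}p_{txy0}/p_{t+y1}$, and for fixed $x$ the odds are a row factor times a column factor. Thus $\pi_x$ has odds ratio $\rho_x/\rho$, and the hypothesis says that $\det\pi_0$ and $\det\pi_1$ have different signs.

Since both models are logistic, $w^*_{txy}/w_{txy}=\lambda^x/h_{ty}$, where $\lambda>0$ and $h_{ty}=u_tv_y>0$. With $\pi_0+\pi_1=1$, equation (\ref{e:basic}) becomes $h=\pi_0+\lambda\pi_1$. Therefore
\begin{equation}\label{e:shift}
h-\lambda=(1-\lambda)\pi_0,\qquad h-1=(\lambda-1)\pi_1,
\end{equation}
where a constant is subtracted from every entry of the table. For any $2\times2$ table $h$ and constant $c$,
\begin{equation}\label{e:det}
\det(h-c)=\det h-c\,(h_{00}+h_{11}-h_{01}-h_{10}).
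\end{equation}
Here $\det h=0$, so $\det(h-\lambda)=\lambda\det(h-1)$. If $\lambda\ne1$, then (\ref{e:shift}) gives $\det\pi_0=\lambda\det\pi_1$, and the two signs agree, contrary to the hypothesis. Hence $\lambda=1$, so $h=1$ and $w^*=w$. \hfill$\Box$

\section{Proofs of the Nonidentifiability Statements}

Nothing above depends on this section. Any distribution of $(T,X,Y,M)$ is compatible with Assumptions \ref{a:sutva} and \ref{a:ign}: given $X$, draw each pair $\{Y(t),M(t)\}$ independently of $T$ from the distribution of $(Y,M)$ given $(T=t,X)$. It is therefore enough to construct joint distributions.

\medskip
\noindent{\it Proof of the last claim in Theorem \ref{t3}(1).}
Let $Q$ and $Q'$ be positive $2\times2$ tables with unit row sums, equal odds ratios and different values of the contrast. Then $Q'_{ty}=a_tb_yQ_{ty}$ for some positive $a_t$ and $b_y$. With a normalizing constant $c$ and a small $\varepsilon>0$, set
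\[
p_{t0y+}=c\,a_tQ_{ty},\qquad p_{t1y+}=c\,Q'_{ty},\qquad
P(M=0\mid T=t,X=x,Y=y)=\varepsilon\, b_y^{1-x}.
\]
Mechanism 3 holds and $p_{t0y0}=p_{t1y0}$. Exchanging the two labels of $X$ thus preserves the mechanism and the observed distribution, while it exchanges the unequal effects $CE_0$ and $CE_1$. \hfill$\Box$

\medskip
\noindent{\it Proof of Corollary \ref{c2}.}
The proof of Theorem \ref{t4} shows that a second model yields such a $\lambda$. Conversely, given $\lambda$, define the positive table $h=\pi_0+\lambda\pi_1$. It satisfies (\ref{e:shift}), so by (\ref{e:det}),
\[
(1-\lambda)\det h=\det(h-\lambda)-\lambda\det(h-1)=(1-\lambda)^2(\det\pi_0-\lambda\det\pi_1)=0.
\]
Hence $h_{ty}=u_tv_y$ with positive factors. The odds $w^*_{txy}=w_{txy}\lambda^x/h_{ty}$ are then logistic, satisfy (\ref{e:basic}), and differ from $w$. Setting $p^*_{txy0}=p_{txy0}$ and $p^*_{txy1}=w^*_{txy}p_{txy0}$ gives a second model with the same observed distribution. If $\rho_0=\rho=\rho_1$, both determinants vanish and every positive $\lambda\ne1$ qualifies. \hfill$\Box$

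\end{document}
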